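\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lft}{left}
\DeclareMathOperator{\rgt}{right}

\title{Extracting Smooth Neural Networks by Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
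We study the recovery of a neural network classifier from an oracle that returns only the predicted label. For one-hidden-layer networks with $n$ inputs, $k\le n^{O(1)}$ neurons, and $\tanh$, logistic, SiLU or GELU activation, we give a deterministic polynomial-time algorithm that recovers all parameters, up to the unavoidable symmetries, to accuracy $\delta$. It starts from two points with different labels and makes $O(nk^2\log(1/\delta))$ queries, plus a polynomial number independent of $\delta$. It succeeds outside a set of parameters of exponentially small measure. Previous hard-label attacks need activations with break points, and previous algorithms for smooth activations need real-valued outputs. Our main subroutine cancels the unknown analytic factor that separates a network from the equation of its decision boundary. The result also holds for a comparison oracle.
\end{abstract}

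\section{Introduction}

We consider the problem of recovering the parameters of a network
\begin{equation}\label{eq:network}
f(x)=a_0+\sum_{i=1}^k a_i\,\sigma(z_i(x)),\qquad z_i(x)=\ip{w_i}{x}+b_i,\qquad x\in\R^n,
\end{equation}
from a \emph{label oracle}. On input $x$ this oracle returns $1$ if $f(x)>0$, returns $-1$ if $f(x)<0$, and may return either value if $f(x)=0$. It therefore reveals only the decision boundary $\Gamma=\{x:f(x)=0\}$ and its two sides.

The problem goes back to Baum~\cite{Baum} and is now called hard-label model extraction. Most of what is known concerns the ReLU activation. When the oracle returns the value $f(x)$, there are cryptanalytic attacks on deep ReLU networks~\cite{CJM} and provable algorithms for shallow ones~\cite{CKM,DG}. With labels only, Chen et al.~\cite{ChenHard} gave an exponential-time attack, and Carlini et al.~\cite{CarliniHard} gave an attack that runs in polynomial time under heuristic assumptions. Later work examined these assumptions~\cite{Ito}, accelerated the attack~\cite{ChenAlg}, and treated other piecewise-defined activations~\cite{Qi}. The principle of these hard-label attacks is to find the places where $\Gamma$ bends because a single neuron crosses a break point.

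Smooth activations such as the sigmoid, SiLU and GELU have no break points, and every neuron influences every piece of $\Gamma$. The known recovery methods for them use real-valued outputs. Fornasier et al.~\cite{FVD,FKMR} recover weights from Hessians of $f$, for widths below $n^2$. Liu~\cite{Liu} recovers sums of ridge functions of any width by a Fourier search, with $\poly(1/\delta)$ value queries. Very recently, Asselineau et al.~\cite{ADFM} and Hasan and Vassilev~\cite{HV} developed attacks on smooth activations that differentiate the output. These results leave open whether a network with a smooth activation can be extracted from its labels in polynomial time, even with one hidden layer.

Our starting point comes from optimization. To find stationary points with a comparison oracle, Wang, Zhang, Tao, Zhang and Li~\cite{WZTZL} propose to measure gradient directions to high precision at nearby points, and to restore the missing magnitudes by solving triangles. The idea is that one-bit answers give higher-order information up to unknown scale factors, at logarithmic cost, and that linear relations between the measurements can then remove these factors. We carry this idea over to model extraction.

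\paragraph{Our results.}
We answer the question above for one hidden layer of any polynomial width.

\begin{theorem}[Informal]\label{thm:informal}
Let $\sigma$ be $\tanh$, the logistic function, SiLU or GELU. Fix $C$, and let $k_0(C)\le k\le n^C$. For all parameters bounded by $R$, outside a set of Lebesgue measure $2^{-B}$, Algorithm~\ref{alg:main} recovers all parameters of $f$, up to symmetry, to accuracy $\delta$. It starts from two points with different labels, runs in polynomial time, and makes $O(nk^2\log(1/\delta))+\poly(n,R,B)$ label queries.
\end{theorem}

To our knowledge, this is the first polynomial-time guarantee for hard-label extraction with smooth activations. The admissible width also exceeds the bound $n^2$ of the Hessian methods, although these see real values. Since the cost is polynomial in $B$, the theorem applies with high probability to an arbitrary bounded network after each parameter is perturbed by uniform noise of size $2^{-n}$. Daniely and Granot~\cite{DG} use this perturbation model for ReLU networks with value queries.

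After an initial bisection, the algorithm examines only three exponentially small patches of $\Gamma$. It recovers every neuron, including those whose hyperplane $z_i=0$ never meets $\Gamma$. The guarantee is asymptotic. The oracle must be noiseless, the queries have polynomially many bits, and the constants grow quickly with $C$.

We also obtain a result in the oracle model of~\cite{WZTZL}, which applies to a reward model that discloses only its preferences.

\begin{theorem}[Informal]\label{thm:informal-comp}
The guarantee of Theorem~\ref{thm:informal} holds with high probability, for all parameters except $a_0$, when the oracle only tells which of $f(x)$ and $f(y)$ is larger. No starting points are needed.
\end{theorem}

\paragraph{Techniques.}
We first write $\Gamma$ locally as a graph and estimate the derivatives of its height function $H$ (\texttt{LabelDer}). On a coordinate hyperplane we have $f=\Lambda H$, with an unknown analytic function $\Lambda$. This factor takes the place of the unknown scalars in~\cite{WZTZL}. It cannot be removed for a general function. For instance, $f$ and $e^f-1$ give the same labels and the same comparisons, while their Hessians on $\Gamma$ differ by $\nabla f\nabla f^\top$. For this reason we use the strategy of~\cite{WZTZL} but not its Hessian estimation theorem.

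Then we cancel $\Lambda$ (\texttt{LabelSlices}). We arrange the mixed derivatives of order $m=2r$ in a matrix, with $r$ blocks of coordinates indexing the rows and $r$ somewhat larger blocks indexing the columns. By the Leibniz rule, each unwanted term contains a lower derivative of $H$, which we know. The term is killed by linear constraints on the side where that derivative has more entries. The main work is to show that these constraints do not also kill the neurons. Blocks of unequal sizes were used to make products rank-deficient in the circuit lower bounds of Limaye, Srinivasan and Tavenas~\cite{LST}. Garg, Kayal and Saha~\cite{GKS} turn rank methods into learning algorithms.

Three boundary points now give three slices of an overcomplete tensor of rank at most $k$. We decompose it by three kernel computations and one simultaneous diagonalization~\cite{LRA} (\texttt{Separate}). The first kernel is that of a Koszul flattening, as in~\cite{OO,KMW}; see also~\cite{Koiran}. Our components are correlated with each other, so we prove a deterministic criterion for this step.

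Finally, we move the three points along $\Gamma$ and watch each neuron respond (\texttt{LabelWeights}). For two neurons this gives three vectors in the plane $\spn(w_i,w_j)$, each known only modulo a normal of $\Gamma$. Suitable multiples of the three vectors close up to a triangle, and solving it restores the missing components. This step is modeled on the triangles of~\cite{WZTZL}. For SiLU and GELU one sign per neuron remains, and we find these signs by lattice reduction as in~\cite{Frieze}.

\paragraph{Open questions.}
\begin{itemize}
\item Can the result be extended to deep networks with layers of arbitrary polynomial width?
\item A counting argument requires $\Omega(nk\log(1/\delta))$ labels as $\delta\to0$. Can our extra factor $k$ be removed?
\item What remains possible with noisy labels, or with queries of logarithmic precision?
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

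\paragraph{Basic notation.}
We fix an integer $C\ge1$ and put $r=C+1$ and $m=2r$. We assume $k_0\le k\le n^C$, where $k_0$ is a sufficiently large constant depending on $C$. The parameter vector $\theta$ of \eqref{eq:network} lies in $[-R,R]^N$, where $N=(n+2)k+1$. The numbers $R$ and $B$ are positive integers. The symbol $\poly$ denotes a polynomial in $n,R,B$ that may change between occurrences. It may depend on $C$, as may the constants in $O(\cdot)$. Juxtaposition of vectors in $\R^k$ denotes the entrywise product.

Two parameter vectors are \emph{equivalent} if they differ by a permutation of the neurons, a positive scaling of $(a_0,\dots,a_k)$ and, when $\sigma=\tanh$, sign changes of triples $(a_i,w_i,b_i)$. Equivalent networks give the same labels.

\paragraph{Activations.}
A logistic network is a $\tanh$ network after a linear change of parameters. So we treat $\tanh z$, the SiLU $z/(1+e^{-z})$ and the GELU $z\Phi(z)$, where $\Phi$ is the standard normal distribution function and $\varphi=\Phi'$. Put $\mathbf u(z)=e^z$ in the first two cases and $\mathbf u(z)=(\varphi(z),\Phi(z))$ in the third. The function $z$ and the entries of $\mathbf u(z)$ are algebraically independent over $\R$, and each $\sigma^{(j)}$ is a rational function of them over $\Q$. Each $\sigma$ is at most two-to-one on $\R$ and has $|\sigma'|\le2$. The function $\tanh$ is odd, and the other two satisfy $\sigma(-z)=\sigma(z)-z$. Hence
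\[
\kappa:=\sigma^{(m+1)}/\sigma^{(m)}
\]
is odd and nonconstant.

\paragraph{Configurations.}
Let $\rho=2^{-B}(2R)^{-3N}$. A \emph{configuration} is a pair $(\theta,s)$ with $s\in[0,1]^3$ such that the three points
\[
x_\alpha=\rho e_\alpha+s_\alpha e_n,\qquad \alpha=1,2,3,
\]
lie on $\Gamma$. Write $z_{i\alpha}=z_i(x_\alpha)$. The \emph{free coordinates} of a configuration are the $N$ numbers
\[
s_\alpha,\qquad z_{i\alpha},\qquad b_i,\qquad w_{ij}\ \ (j\ge4),\qquad a_1,\dots,a_{k-2}.
\]
They determine $w_{i\alpha}=(z_{i\alpha}-b_i-s_\alpha w_{in})/\rho$. They also determine $a_0,a_{k-1},a_k$ through the three equations $f(x_\alpha)=0$, provided that
\[
\Delta:=\det\big[\,1,\ \sigma(z_{k-1,\alpha}),\ \sigma(z_{k\alpha})\,\big]_{\alpha=1,2,3}\neq0 .
\]

Let $\F$ be the field of rational functions over $\Q$ in the free coordinates and the entries of the $\mathbf u(z_{i\alpha})$. We call these the \emph{variables} of $\F$. A configuration is \emph{generic} if the variables take algebraically independent values. At a generic configuration, every matrix over $\F$ has the same rank as it has over $\F$. To show that a minor is nonzero in $\F$, it suffices to find real values of the free coordinates, of any size, at which it is defined and nonzero. For example, $\Delta$, all $a_i$ with $i\ge1$, and all $\partial_nf(x_\alpha)$ are nonzero in $\F$. For $a_{k-1}$ and $a_k$ this follows from Cramer's rule.

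Sections~\ref{sec:slices}--\ref{sec:weights} work with exact numbers at a generic configuration. The following theorem, proved in Appendix~\ref{app:anti}, will turn their conclusions into polynomial bounds on the precision.

\begin{theorem}\label{thm:anti}
Let $P$ be a nonzero integer polynomial in the variables of $\F$, of degree at most $\poly$. Outside a set of $\theta\in[-R,R]^N$ of measure $2^{-B-2}$, every configuration $(\theta,s)$ satisfies $|P|\ge2^{-\poly}$.
\end{theorem}

\section{Boundary Derivative Estimation by Labels}\label{sec:der}

In this section we describe the measurement on which everything else is based. Let $x\in\Gamma$ with $\partial_nf(x)\ne0$. For small $y\in\R^{n-1}$, define the \emph{height} $H_x(y)$ by
\[
f\big(x+(y,-H_x(y))\big)=0,\qquad H_x(0)=0 .
\]
The fundamental theorem of calculus gives
\begin{equation}\label{eq:factor}
f(x+(y,0))=\Lambda_x(y)H_x(y),\qquad \Lambda_x(y)=\int_0^1\partial_nf\big(x+(y,-tH_x(y))\big)\,dt .
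\end{equation}
In particular $\Lambda_x(0)=\partial_nf(x)$ and $(\nabla H_x(0),1)=\nabla f(x)/\partial_nf(x)$. For first derivatives, the following algorithm is the usual way to find a normal of a decision boundary~\cite{LM,CarliniHard}.

\begin{algorithm}[ht]
\caption{\texttt{LabelDer}: a partial derivative of $H_x$ at $0$ of order $j=O(1)$}\label{alg:der}
\KwIn{The first $n-1$ coordinates of $x$, an approximation of the last one, precision $\varepsilon$}
Set $t\gets2^{-\poly}\varepsilon$.\;
For each point $y$ of the forward difference stencil with step $t$, locate $\Gamma$ on the line $x+(y,0)+\R e_n$ by bisection near $x$, to accuracy $\varepsilon(t/2)^j/2$.\;
\Return the negative of the forward difference quotient of the last coordinates found.\;
\end{algorithm}

\begin{theorem}\label{thm:der}
Let $x\in\Gamma$ satisfy $\|x\|_\infty\le2$ and $|\partial_nf(x)|\ge2^{-\poly}$. Given the last coordinate of $x$ to a sufficiently small error $2^{-\poly}$, Algorithm~\ref{alg:der} has error at most $\varepsilon$ and makes $O(\log(1/\varepsilon))+\poly$ queries.
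\end{theorem}

\begin{proof}
The function $f$ is holomorphic and bounded by $2^{\poly}$ on the polydisc of radius $1/(nR)$ about $x$. By Cauchy's estimates, $\partial_nf$ stays within $|\partial_nf(x)|/2$ of $\partial_nf(x)$ on a polydisc of radius $\gamma=2^{-\poly}$. By the implicit function theorem, $H_x$ is holomorphic and bounded by $\gamma/4$ on a smaller polydisc, still of radius $2^{-\poly}$. So on each line used, $f$ is strictly monotone and has one zero in a known interval of length $\gamma$, and bisection applies. By Cauchy's estimates again, the difference quotient has truncation error at most $2^{\poly}t\le\varepsilon/2$. The bisection errors add at most $\varepsilon/2$. The stencil has at most $2^j$ points.
\end{proof}

\section{Removing the Unknown Factor}\label{sec:slices}

In this section we obtain parts of the $m$-th derivative of $f$ at three boundary points, each up to a single scalar.

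Put $c=3(m-1)^2$, $D=4^r\lceil k^{1/r}\rceil$ and $D'=4^r(c+1)D$. Among the coordinates $4,\dots,n-1$, choose disjoint \emph{left blocks} $I_1,\dots,I_r$ of size $D$ and \emph{right blocks} $J_1,\dots,J_r$ of size $D'$. There is room for them because $n\ge k^{1/C}$ and $r>C$. For $S,T\subseteq[r]$ let
\[
E_S=\bigotimes_{j\in S}\R^{I_j},\qquad E'_T=\bigotimes_{j\in T}\R^{J_j},\qquad
p_{i,S}=\bigotimes_{j\in S}w_i|_{I_j},\qquad q_{i,T}=\bigotimes_{j\in T}w_i|_{J_j}.
\]
We drop the subscript $S$ or $T$ when it equals $[r]$, and we write $S^c=[r]\setminus S$. Tensor factors are always put in the order of their blocks.

For a function $F(y)$, let $F[S,T]\in E_S\otimes E'_T$ collect the mixed partial derivatives at $0$ that use one coordinate from each block named by $S$ and $T$. The Leibniz rule reads
\begin{equation}\label{eq:leibniz}
(F_1F_2)[S,T]=\sum_{S'\subseteq S,\ T'\subseteq T}F_1[S',T']\otimes F_2[S\setminus S',T\setminus T'].
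\end{equation}
We view $A\in E_S\otimes E'_T$ as a matrix, with column space $\lft A\subseteq E_S$ and row space $\rgt A\subseteq E'_T$. A pair $(S,T)$ other than $(\emptyset,\emptyset)$ and $([r],[r])$ is \emph{left-heavy} if $|S|>|T|$, and \emph{right-heavy} otherwise. Write $H_\alpha=H_{x_\alpha}$.

\begin{algorithm}[ht]
\caption{\texttt{LabelSlices}$(x_1,x_2,x_3)$}\label{alg:slices}
Compute $H_\alpha[S,T]$ for all $\alpha,S,T$ with \texttt{LabelDer}.\;
$\cA\gets\sum_\alpha\sum_{(S,T)\text{ left-heavy}}\lft H_\alpha[S,T]\otimes E_{S^c}$, \ and $X\gets\cA^\perp\subseteq E$.\;
$\cB\gets\sum_\alpha\sum_{(S,T)\text{ right-heavy}}\rgt H_\alpha[S,T]\otimes E'_{T^c}$, \ and $Y\gets\cB^\perp\subseteq E'$.\;
\Return the restrictions $M_\alpha$ of the bilinear forms $H_\alpha[[r],[r]]$ to $X\times Y$.\;
\end{algorithm}

The algorithm measures at most $3(1+D)^r(1+D')^r=O(k^2)$ derivatives. To describe its output, define $\pi\colon X\to\R^k$, $\pi'\colon Y\to\R^k$ and $d_1,d_2,d_3\in\R^k$ by
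\[
(\pi\xi)_i=\ip{\xi}{p_i},\qquad(\pi'\eta)_i=\ip{\eta}{q_i},\qquad d_{\alpha i}=\frac{a_i\,\sigma^{(m)}(z_{i\alpha})}{\partial_nf(x_\alpha)} .
\]

\begin{definition}
A subspace $U\subseteq\R^k$ is \emph{spread} if the sum of the six subspaces $d_\alpha d_\beta U$, $1\le\alpha\le\beta\le3$, is direct.
\end{definition}

\begin{theorem}\label{thm:slices}
At a generic configuration, the following statements hold.
\begin{enumerate}
\item[(a)] $M_\alpha(\xi,\eta)=\sum_i d_{\alpha i}(\pi\xi)_i(\pi'\eta)_i$ for all $\xi\in X$ and $\eta\in Y$.
\item[(b)] The $d_\alpha$ have no zero entries, and the $k$ ratios $d_{2i}/d_{1i}$ are distinct.
\item[(c)] The subspaces $U=(\pi X)^\perp$ and $U'=(\pi'Y)^\perp$ are spread.
\end{enumerate}
\end{theorem}

Part (a) says that $\Lambda$ is gone. The spaces $U$ and $U'$ record the linear dependencies between neurons that our constraints create, and part (c) is what Section~\ref{sec:separate} needs to know about them. To prove it, we enclose $\cA$ and $\cB$ in explicit spaces and then analyze these spaces at one special choice of weights.

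\subsection{Enclosing the constraints}

Let $Q\subseteq\R^k$ be spanned by the $c$ vectors
\begin{equation}\label{eq:Q}
\big(a_i\,\sigma^{(j)}(z_{i\alpha})\,w_{in}^{\,l}\big)_{i\in[k]},\qquad\alpha\in[3],\quad1\le j\le m-1,\quad0\le l\le m-2 .
\end{equation}
For $\mu\in Q$ put $G_\mu[S,T]=\sum_i\mu_i\,p_{i,S}\otimes q_{i,T}$. Define
\begin{align*}
\cA_0&=\sum_{\mu\in Q}\ \sum_{(S,T)\text{ left-heavy},\ S\ne[r]}\lft G_\mu[S,T]\otimes E_{S^c},\\
U_0&=\spn\big\{(\mu_i\ip{q_{i,T}}{\eta})_{i\in[k]}:\ \mu\in Q,\ T\ne[r],\ \eta\in E'_T\big\}.
\end{align*}
Define $\cB_0$ and $U'_0$ by exchanging left and right. Thus $\cB_0$ uses the right-heavy pairs with $T\ne[r]$, and $U_0'$ uses the tensors $p_{i,S}$ with $S\neq[r]$.

\begin{lemma}\label{lem:enclose}
We have $\cA\subseteq\cA_0+\{\sum_i\lambda_ip_i:\lambda\in U_0\}$ and $\cB\subseteq\cB_0+\{\sum_i\lambda_iq_i:\lambda\in U'_0\}$.
\end{lemma}

\begin{proof}
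Let $1\le|S|+|T|\le m-1$. We claim that $H_\alpha[S,T]$ is a linear combination of products $\bigotimes_uG_{\mu_u}[S_u,T_u]$, where $\mu_u\in Q$ and the pairs $(S_u,T_u)\neq(\emptyset,\emptyset)$ partition $(S,T)$.

Put $f_l(y)=\partial_n^lf(x_\alpha+(y,0))$. Taylor expansion in the last coordinate gives $\sum_{l\ge0}f_l\,(-H_\alpha)^l/l!=0$. Apply \eqref{eq:leibniz} at $(S,T)$. Since $H_\alpha(0)=0$, every factor $H_\alpha$ in a nonzero term takes at least one block. So if $f_l$ takes the pair $(S',T')$, then $j:=l+|S'|+|T'|\le m-1$. The tensor $f_l[S',T']$ is either a scalar or $G_\mu[S',T']$, where $\mu$ is the vector \eqref{eq:Q} with indices $\alpha,j,l$. The tensor $H_\alpha[S,T]$ occurs only in the term $-\partial_nf(x_\alpha)H_\alpha[S,T]$. The claim follows by induction on $|S|+|T|$.

Now let $(S,T)$ be left-heavy. Then each product has a left-heavy factor $G_{\mu_u}[S_u,T_u]$. If $S_u\ne[r]$, the column space of the product, tensored with $E_{S^c}$, lies in $\cA_0$. If $S_u=[r]$, then $T_u\ne[r]$ and the column space lies in $\lft G_{\mu_u}[[r],T_u]\subseteq\{\sum_i\lambda_ip_i:\lambda\in U_0\}$. Every partition of a right-heavy pair has a right-heavy part, so the same argument applies to $\cB$.
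\end{proof}

\begin{lemma}\label{lem:spread}
At a generic configuration, $U_0$ and $U_0'$ are spread.
\end{lemma}

\begin{proof}
The space $d_\alpha d_\beta U_0$ is spanned by the vectors with entries
\[
a_i^3\,\sigma^{(m)}(z_{i\alpha})\,\sigma^{(m)}(z_{i\beta})\,\sigma^{(j)}(z_{i\gamma})\,w_{in}^{\,l}\,\ip{q_{i,T}}{\eta},
\]
where $\gamma,j,l$ range as in \eqref{eq:Q}, $T\ne[r]$, and $\eta$ is a standard basis tensor. Distinct $(l,T,\eta)$ give distinct monomials in $w_i$. By Lemma~\ref{lem:functions}, the products of the three derivatives, over all $\alpha\le\beta$, $\gamma$ and $j$, are linearly independent functions of $(z_{i1},z_{i2},z_{i3})$. So the displayed expressions are linearly independent functions of the data of neuron $i$.

There are at most $6c\,2^rD'^{\,r-1}=O(k^{1-1/r})\le k-2$ of them. The data of the first $k-2$ neurons are free coordinates, and $L$ linearly independent functions have a nonsingular evaluation matrix at some $L$ points. So all these vectors together are linearly independent. The proof for $U_0'$ is the same.
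\end{proof}

\subsection{The neurons survive the constraints}

\begin{lemma}\label{lem:survive}
At a generic configuration, $p_1,\dots,p_k$ are linearly independent modulo $\cA_0$, and $q_1,\dots,q_k$ are linearly independent modulo $\cB_0$.
\end{lemma}

\begin{proof}
Fix generic values of all free coordinates other than the weights inside the blocks. This fixes $Q$. The $c$ functions in \eqref{eq:Q} are linearly independent by Lemma~\ref{lem:functions}. So restriction of $Q$ to any $c$ of the first $k-2$ coordinates is a bijection onto $\R^c$.

Call a left-heavy pair $\tau=(S,T)$ with $S\ne[r]$ a \emph{type}. The space $\cA_0$ is the sum of the spaces $g\otimes E_{S^c}$ over the \emph{generators}
\[
g=g_{\tau,\eta,\mu}=\sum_i\mu_i\ip{q_{i,T}}{\eta}\,p_{i,S}\in E_S ,
\]
where $\eta$ is a standard basis tensor of $E'_T$ and $\mu$ is one of the vectors \eqref{eq:Q}.

\emph{An open condition.} The dimension of $\cA_0$ can drop at special weights, so one example of independence would not suffice. For any family of tensors $(g),(p_i)$ of these shapes, consider the linear map
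\[
\Psi\big((u_g)_g,\lambda\big)=\sum_g g\otimes u_g+\sum_i\lambda_ip_i,\qquad u_g\in E_{S^c},\quad\lambda\in\R^k .
\]
Two generators $g\in E_S$ and $g'\in E_{S'}$ with $S\cap S'=\emptyset$, together with a basis tensor $v\in E_{(S\cup S')^c}$, give a \emph{trivial relation}. It has $u_g=g'\otimes v$, $u_{g'}=-g\otimes v$, and all other components zero. Let $\Psi'$ be the matrix whose columns are the trivial relations, so that $\Psi\Psi'=0$.

Call the family \emph{exact} if the trivial relations span $\ker\Psi$. This means that $\operatorname{rank}\Psi+\operatorname{rank}\Psi'$ is at least the dimension of the domain of $\Psi$. So exactness is a Zariski-open condition. It is unchanged when the $g$ and $p_i$ are multiplied by nonzero scalars. It implies the first assertion of the lemma, because trivial relations have $\lambda=0$. It thus suffices to find one choice of block weights that gives an exact family.

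\emph{The weights.} There are fewer than $4^r$ types. Cut each left block into one private part for each type and one common part, all of size at least $D/4^r$. To each type $\tau=(S,T)$ and each basis tensor $\eta\in E_T'$, assign a \emph{group} $\mathcal G_{\tau,\eta}$ of $c+1$ neurons. The groups contain $O(D'^{\,r-1})$ neurons in total, so we can take them disjoint and inside $[k-2]$. Put $\omega(\tau)=m-|S|-|T|\ge1$, and let $t$ be large. A neuron $i\in\mathcal G_{\tau,\eta}$ receives the following weights.
\begin{itemize}
\item On the right blocks in $T$ it receives the basis vectors whose product is $\eta$. On the other right blocks it receives zero.
\item On each left block in $S$ it receives $t^{\omega(\tau)}$ times a basis vector from the private part of $\tau$. We make the products $\epsilon_i\in E_S$ of these basis vectors distinct over all neurons of type $\tau$. This is possible because $|S|>|T|$ and $k\ge k_0$ give
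\begin{equation}\label{eq:room}
(c+1)D'^{\,|T|}\le(D/4^r)^{|S|}.
\end{equation}
\item On each left block outside $S$ it receives $t^{-mr}$ times a basis vector from the common part. We make the products $\xi_i\in E_{S^c}$ of these basis vectors distinct within the group. This is possible because $S\ne[r]$.
\end{itemize}
The neurons outside the groups receive zero right weights, and their $p_i$ are distinct basis tensors formed from the common parts. This is possible because $(D/4^r)^r\ge k$.

For a neuron in a group, $p_i$ is a nonzero multiple of $\epsilon_i\otimes\xi_i$. We claim that
\begin{equation}\label{eq:limit}
t^{-\omega(\tau)|S|}\,g_{\tau,\eta,\mu}\ \longrightarrow\ \sum_{i\in\mathcal G_{\tau,\eta}}\mu_i\epsilon_i\qquad(t\to\infty).
\end{equation}
The neurons outside the groups contribute $O(1)$ to $g_{\tau,\eta,\mu}$. Consider a neuron in another group, of type $\tau'=(S',T')$. It contributes zero if $\tau'=\tau$ or $T\not\subseteq T'$. It contributes $O(1)$ if $S\not\subseteq S'$, because of a factor $t^{-mr}$. In the remaining case $\omega(\tau')<\omega(\tau)$, and it contributes $O(t^{\omega(\tau')|S|})$. This proves \eqref{eq:limit}. By openness, it remains to show that the limiting family is exact.

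\emph{The limiting family.} A \emph{coloring} selects one part in every left block. Both $E$ and the domain of $\Psi$ are direct sums over colorings, and $\Psi$ respects these decompositions. Fix a coloring. Generators of type $\tau=(S,T)$ occur in it only if it selects the part of $\tau$ in every block of $S$. So the types that occur have pairwise disjoint sets $S$.

The generators \eqref{eq:limit} of one type are linearly independent, by the property of $Q$ stated at the start. For each type that occurs, extend them to a basis of the corresponding tensor factor, and form the product basis. On the components $u_g$, the map $\Psi$ now sends basis vectors to basis vectors. Two basis vectors with the same image differ by a combination of trivial relations. So every element of $\ker\Psi$ with $\lambda=0$ is a combination of trivial relations.

Finally, we show that $\lambda=0$ on $\ker\Psi$. The neurons outside the groups give distinct basis tensors in the all-common coloring, in which no generator occurs. So their coefficients vanish. The neurons of type $\tau$ lie in the coloring that selects the part of $\tau$ on $S$ and the common part elsewhere. Only generators of type $\tau$ occur there, so
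\[
\sum_{i\text{ of type }\tau}\lambda_i\,\epsilon_i\otimes\xi_i+\sum_{g\text{ of type }\tau}g\otimes u_g=0
\]
for some tensors $u_g$. Let $\mathcal G$ be a group of this type, and take a nonzero $\nu\in\R^{\mathcal G}$ orthogonal to $Q|_{\mathcal G}$. By the property of $Q$, it has no zero entry. Contraction with $\sum_{i\in\mathcal G}\nu_i\epsilon_i$ kills all generators and leaves $\sum_{i\in\mathcal G}\nu_i\lambda_i\xi_i=0$. Hence $\lambda$ vanishes on $\mathcal G$.

For $\cB_0$, exchange left and right. The only use of left-heaviness was to get $S\neq\emptyset$ and \eqref{eq:room}. A right-heavy pair has $|T|\ge\max(1,|S|)$, and hence $(c+1)D^{|S|}\le((c+1)D)^{|T|}=(D'/4^r)^{|T|}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slices}}

\begin{proof}
Apply \eqref{eq:leibniz} to \eqref{eq:factor} at the pair $([r],[r])$. The left side is $\sum_ia_i\sigma^{(m)}(z_{i\alpha})\,p_i\otimes q_i$. On the right side, the term with $H_\alpha[\emptyset,\emptyset]$ is zero. A term with a left-heavy factor $H_\alpha[S,T]$ lies in $\cA\otimes E'$, and a term with a right-heavy one lies in $E\otimes\cB$. Such terms vanish on $X\times Y$. Only $\partial_nf(x_\alpha)H_\alpha[[r],[r]]$ remains, which proves (a).

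Up to a common factor, $d_{2i}/d_{1i}$ equals $\sigma^{(m)}(z_{i2})/\sigma^{(m)}(z_{i1})$. Since $\sigma^{(m)}$ is nonconstant and the $z_{i\alpha}$ are free coordinates, (b) follows.

For (c), note that $U=\{\lambda:\sum_i\lambda_ip_i\in\cA\}$. If $\lambda\in U$, then Lemma~\ref{lem:enclose} gives $\lambda'\in U_0$ with $\sum_i(\lambda_i-\lambda'_i)p_i\in\cA_0$. Lemma~\ref{lem:survive} gives $\lambda=\lambda'$. So $U\subseteq U_0$, and likewise $U'\subseteq U_0'$. A subspace of a spread space is spread, so Lemma~\ref{lem:spread} finishes the proof.
\end{proof}

\section{Separating the Neurons}\label{sec:separate}

In this section we recover the ratios $d_{1i}:d_{2i}:d_{3i}$ from the three forms $M_\alpha$. Simultaneous diagonalization does not apply directly, because $\pi$ and $\pi'$ need not be onto. We first rebuild a copy of $\R^k$.

\begin{algorithm}[ht]
\caption{\texttt{Separate}$(M_1,M_2,M_3)$}\label{alg:separate}
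$\cK\gets\{(\eta_1,\eta_2,\eta_3)\in Y^3:\ M_\alpha(\cdot,\eta_\beta)=M_\beta(\cdot,\eta_\alpha)\text{ for all }\alpha,\beta\}$.\;
$\cN\gets\{(\ell_1,\ell_2,\ell_3)\in(Y^*)^3:\ \ell_\alpha(\eta_\beta)=\ell_\beta(\eta_\alpha)\text{ for all }\eta\in\cK\text{ and all }\alpha,\beta\}$.\;
$\cN'\gets$ the space of symmetric $3\times3$ arrays over $Y^*$ whose rows lie in $\cN$.\;
Let $P_\alpha\colon\cN'\to\cN$ select row $\alpha$.\;
\Return the joint eigenvalues of $P_2P_1^{-1}$ and $P_3P_1^{-1}$, sorted by the first entry.\;
\end{algorithm}

\begin{theorem}\label{thm:separate}
Suppose that (a)--(c) of Theorem~\ref{thm:slices} hold. Then Algorithm~\ref{alg:separate} returns the $k$ pairs $(d_{2i}/d_{1i},\,d_{3i}/d_{1i})$. Moreover, the $k$ forms $(\xi,\eta)\mapsto(\pi\xi)_i(\pi'\eta)_i$ on $X\times Y$ are linearly independent.
\end{theorem}

\begin{proof}
For $v\in(\R^k)^3$ put $d\times v=(d_2v_3-d_3v_2,\ d_3v_1-d_1v_3,\ d_1v_2-d_2v_1)$. Then $\sum_\alpha d_\alpha(d\times v)_\alpha=0$. Also $d\times v=0$ if and only if $v=d\zeta:=(d_1\zeta,d_2\zeta,d_3\zeta)$ for some $\zeta\in\R^k$. If $W$ is spread, then multiplication by $d_1$ shows that $d_1W+d_2W+d_3W$ is direct. This has two consequences:
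\begin{enumerate}
\item[(i)] If $d\times v\in W^3$, then $d\times v=0$.
\item[(ii)] If $d_1\zeta,d_2\zeta\in W$, then $\zeta=0$, because $d_2(d_1\zeta)=d_1(d_2\zeta)$.
\end{enumerate}

\emph{The space $\cK$.} By (a), a triple $\eta$ lies in $\cK$ if and only if $d\times\pi'\eta\in U^3$. By (i), this means that $\pi'\eta=d\zeta$ for some $\zeta$. The vectors $\zeta$ that occur form the space
\[
Z=(d_1U'+d_2U'+d_3U')^\perp .
\]

\emph{The space $\cN$.} Let $\ell\in\cN$. Since $\cK\supseteq(\ker\pi')^3$, each $\ell_\alpha$ vanishes on $\ker\pi'$. So $\ell_\alpha=\ip{v_\alpha}{\pi'\cdot}$, with $v_\alpha$ determined modulo $U'$. The condition defining $\cN$ says that each component of $d\times v$ lies in $Z^\perp$. That is,
\[
(d\times v)_\alpha=\sum_\beta d_\beta u^{\alpha\beta}\qquad\text{with }u^{\alpha\beta}\in U'.
\]
Then $\sum_{\alpha,\beta}d_\alpha d_\beta u^{\alpha\beta}=0$. Since $U'$ is spread, $u^{\alpha\beta}=-u^{\beta\alpha}$. Hence $d\times v=d\times v'$ for $v'=(u^{23},u^{31},u^{12})$, and so $v-v'=d\zeta$ for some $\zeta$. Therefore $\ell_\alpha=\ip{d_\alpha\zeta}{\pi'\cdot}$. Conversely, every $\zeta\in\R^k$ gives an element of $\cN$ in this way, and by (ii) only $\zeta=0$ gives zero. This identifies $\cN$ with $\R^k$.

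\emph{The space $\cN'$.} Consider an array whose rows correspond to $\zeta_1,\zeta_2,\zeta_3\in\R^k$. It is symmetric if and only if $d\times(\zeta_1,\zeta_2,\zeta_3)\in U'^3$. By (i), this means that $\zeta_\alpha=d_\alpha\zeta$ for some $\zeta$. So $\cN'$ is also identified with $\R^k$, and $P_\alpha$ becomes multiplication by $d_\alpha$. This proves the first claim.

For the second claim, suppose that $\sum_i\lambda_i(\pi\xi)_i(\pi'\eta)_i=0$ on $X\times Y$. Then $\lambda\,\pi'Y\subseteq U$. For $\zeta\in Z$ we get $d_1\lambda\zeta,\,d_2\lambda\zeta\in U$, so $\lambda\zeta=0$ by (ii). If some $\lambda_i\ne0$, then $e_i\in Z^\perp$. Write $e_i=\sum_\alpha d_\alpha u_\alpha$ with $u_\alpha\in U'$. The $U'$-valued quadratic form $(d_{1i}t_2-d_{2i}t_1)\sum_\alpha t_\alpha u_\alpha$ in $t_1,t_2,t_3$ is nonzero. It vanishes when we substitute $t_\alpha=d_\alpha$, because $(d_{1i}d_2-d_{2i}d_1)e_i=0$. This contradicts the assumption that $U'$ is spread.
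\end{proof}

\section{Estimating the Weights by Triangles}\label{sec:weights}

In this section we find $\pm(w_i,b_i)$ by moving the three boundary points.

Replace one point $x_\alpha$ by a nearby boundary point $x=x_\alpha+(y,-H_\alpha(y))$. The matrices of Sections~\ref{sec:slices} and~\ref{sec:separate} depend on this point only through the numbers $z_i(x)$, and $a_0,a_{k-1},a_k$ still solve the three boundary equations. So they are the same matrices over $\F$, evaluated at nearby free coordinates. Their ranks do not change for small $y$, and Theorems~\ref{thm:slices} and~\ref{thm:separate} continue to apply. The sorted order of the neurons does not change either. Taking quotients of the outputs of \texttt{Separate}, we can therefore evaluate
\begin{equation}\label{eq:F}
F_{ij\alpha}(y)=\frac{\sigma^{(m)}(z_i(x))}{\sigma^{(m)}(z_{i\alpha})}\bigg/\frac{\sigma^{(m)}(z_j(x))}{\sigma^{(m)}(z_{j\alpha})}
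\end{equation}
for all $i\neq j$ at once. This function involves the activations of only two neurons.

Algorithm~\ref{alg:weights} uses the constant $J$ and the rational function $\Xi$ from Lemma~\ref{lem:read}. They depend only on $\sigma$ and $C$.

\begin{algorithm}[ht]
\caption{\texttt{LabelWeights}$(x_1,x_2,x_3)$}\label{alg:weights}
$g_\alpha\gets(\nabla H_\alpha(0),1)$ for $\alpha=1,2,3$.\;
\For{all $i\ne j$}{
$\bar u_\alpha\gets(\nabla F_{ij\alpha}(0),0)$ for $\alpha=1,2,3$.\;
Find a nonzero solution of $\sum_\alpha\nu_\alpha\bar u_\alpha+\sum_\alpha\nu'_\alpha g_\alpha=0$.\label{line:triangle}\;
$u_{ij\alpha}\gets\bar u_\alpha+(\nu'_\alpha/\nu_\alpha)g_\alpha$, \ and $\Pi_{ij}\gets\spn(u_{ij1},u_{ij2})$.\;
}
\For{$i=1,\dots,k$}{
Pick two other neurons $j,l$. Write $u_{ij1}=v_i-v_j$ with $v_i\in\Pi_{ij}\cap\Pi_{il}$ and $v_j\in\Pi_{ij}\cap\Pi_{jl}$.\;
For $y\in\spn(e_4,e_5)$, expand $F_{ij1}$ to order $J$ in the coordinates $t_i=\ip{v_i}{(y,-H_1(y))}$ and $t_j=\ip{v_j}{(y,-H_1(y))}$.\label{line:expand}\;
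Evaluate $\Xi$ at the $t_i$-derivatives of orders $2,\dots,J$ at $0$. Let $\hat z_i$ be the square root of the result, or its $\operatorname{artanh}$ if $\sigma=\tanh$.\;
$\hat w_i\gets v_i/\kappa(\hat z_i)$, \ and $\hat b_i\gets\hat z_i-\ip{\hat w_i}{x_1}$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:weights}
At a generic configuration, Algorithm~\ref{alg:weights} computes $(\hat w_i,\hat b_i)=\pm(w_i,b_i)$ for all $i$, up to the order of the neurons.
\end{theorem}

\begin{proof}
For distinct $i,j,l$, the six vectors $w_i,w_j,w_l,g_1,g_2,g_3$ are linearly independent. To see this, recall that $g_\alpha$ is a nonzero multiple of $\sum_ha_h\sigma'(z_{h\alpha})w_h$. Take three further neurons $h\le k-2$. Their $3\times3$ matrix $(a_h\sigma'(z_{h\alpha}))$ is generically invertible. On the coordinates $4,\dots,9$, give these six neurons distinct unit vectors and give all other neurons zero. The corresponding $6\times6$ minor is nonzero.

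Differentiating \eqref{eq:F} gives
\[
\bar u_\alpha=u_\alpha-\ip{u_\alpha}{e_n}\,g_\alpha,\qquad\text{where}\quad u_\alpha=\kappa(z_{i\alpha})w_i-\kappa(z_{j\alpha})w_j .
\]
The three vectors $u_\alpha$ lie in $\spn(w_i,w_j)$. No two are parallel, since $\kappa$ is nonconstant. So they satisfy exactly one relation $\sum_\alpha\nu_\alpha u_\alpha=0$ up to scale, and all $\nu_\alpha$ are nonzero. By the independence above, the equation in Line~\ref{line:triangle} is equivalent to this relation together with $\nu'_\alpha=\nu_\alpha\ip{u_\alpha}{e_n}$. Thus $u_{ij\alpha}=u_\alpha$ and $\Pi_{ij}=\spn(w_i,w_j)$. It follows that $v_i=\kappa(z_{i1})w_i$ and $v_j=\kappa(z_{j1})w_j$.

The Jacobian determinant of $(t_i,t_j)$ with respect to $(y_4,y_5)$ is nonzero in $\F$. Indeed, at $w_{in}=w_{jn}=0$ it equals $\kappa(z_{i1})\kappa(z_{j1})(w_{i4}w_{j5}-w_{i5}w_{j4})$. So Line~\ref{line:expand} is well defined. We have $z_i(x)=z_{i1}+t_i/\kappa(z_{i1})$, and similarly for $j$. On $t_j=0$ this gives
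\[
F_{ij1}=\sigma^{(m)}\big(z_{i1}+t_i/\kappa(z_{i1})\big)\big/\sigma^{(m)}(z_{i1}).
\]
By Lemma~\ref{lem:read}, $\hat z_i=|z_{i1}|$. Since $\kappa$ is odd, $(\hat w_i,\hat b_i)=\operatorname{sign}(z_{i1})\,(w_i,b_i)$.
\end{proof}

\section{Extracting the Network}\label{sec:main}

In this section we assemble the subroutines and prove the formal version of Theorem~\ref{thm:informal}.

\begin{algorithm}[ht]
\caption{\texttt{LabelExtract}}\label{alg:main}
\KwIn{$n,k,R,B,\delta$, and points $x^-,x^+$ with different labels}
Change coordinates affinely so that $x^-=0$ and $x^+=e_n$.\;
For $\alpha=1,2,3$, find $x_\alpha\in\Gamma$ by bisection between $\rho e_\alpha$ and $\rho e_\alpha+e_n$.\;
$(\hat w_i,\hat b_i,\hat z_i)_i\gets\texttt{LabelWeights}(x_1,x_2,x_3)$.\;
Form $\hat p_i,\hat q_i$ from $\hat w_i$, and solve $\operatorname{sign}(\partial_nf(x_1))\,M_1=\sum_i\hat a_i\,\sigma^{(m)}(\hat z_i)\,\hat p_i\otimes\hat q_i$ on $X\times Y$ for $\hat a$.\label{line:outer}\;
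For SiLU and GELU, correct the signs of the $(\hat w_i,\hat b_i)$ as in Lemma~\ref{lem:signs}.\;
Find $\hat a_0$ from $f(x_1)=0$, scale $(\hat a_0,\dots,\hat a_k)$ to unit norm, and undo the change of coordinates.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\sigma$ and $C$, and let $k_0(C)\le k\le n^C$. For all $R$ and $B$ there is a set $\mathcal E\subseteq[-R,R]^N$ of measure at most $2^{-B}$ with the following property. Let $\theta\in[-R,R]^N\setminus\mathcal E$, let $0<\delta<1/2$, and let $x^-,x^+\in[-1,1]^n\cap2^{-B}\Z^n$ be any two points with different labels. Then Algorithm~\ref{alg:main} outputs a vector within distance $\delta$ of a parameter vector that is equivalent to $\theta$ and has $\|(a_0,\dots,a_k)\|=1$. It makes $O(nk^2\log(1/\delta))+\poly$ label queries, and its running time is polynomial in $n,R,B$ and $\log(1/\delta)$.
\end{theorem}

Since $m$ is even, $\hat p_i\otimes\hat q_i=p_i\otimes q_i$. So by Theorem~\ref{thm:separate}, the system in Line~\ref{line:outer} has a unique solution. It is $\hat a_i=a_i/|\partial_nf(x_1)|$, except that for $\tanh$ the sign of $\hat a_i$ changes together with that of $\hat w_i$. Two labels next to $x_1$ give the sign of $\partial_nf(x_1)$. It remains to control the precision and to find the signs for SiLU and GELU.

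\subsection{Analysis of errors}

\begin{lemma}\label{lem:precision}
Outside a set of $\theta$ of measure $2^{-B-2}$, the following holds for every configuration $(\theta,s)$. The conclusions of Theorems~\ref{thm:slices}--\ref{thm:weights} are true, and $|\partial_nf(x_\alpha)|,|a_i|\ge2^{-\poly}$ for all $\alpha$ and all $i\ge1$. Given the points $x_\alpha$ to error $2^{-\poly}$, all $\hat w_i,\hat b_i,\hat a_i$ can be computed to error $\varepsilon$ with $O(nk^2\log(1/\varepsilon))+\poly$ queries, in time polynomial in $n,R,B,\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Call an element of $\F$ \emph{short} if it is a quotient of integer polynomials of degree at most $\poly$ whose coefficient vectors have $\ell_1$-norm at most $2^{\poly}$. Sums, products and determinants of polynomially many short elements are short. The derivatives of $H_\alpha$ and $F_{ij\alpha}$ at $0$ of order $O(1)$ are short, by implicit differentiation.

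Run the algorithm symbolically over $\F$, for all choices of $i,j,l$ and with $z_{i1}$ in place of $\hat z_i$. The latter substitution changes only signs. The diagonalization in \texttt{Separate} has short eigenvalues $d_{\alpha i}/d_{1i}$ and short eigenvectors $(d_{\alpha i}\,q_i|_Y)_\alpha$. The rest consists of $O(1)$ rounds. Each round performs, in parallel, polynomially many kernel computations, solutions of linear systems, and evaluations of fixed rational functions. For each kernel or system, fix a nonzero minor of maximal order and apply Cramer's rule, so that each kernel basis contains an identity submatrix. All matrices that occur are then short.

Add to these matrices the eigenvector matrix, the matrices whose kernels are $U$ and $U'$, and the matrices whose full column rank says that $U$ and $U'$ are spread. List the nonzero entries and one nonzero minor of maximal order of every matrix. Also list all divisors, all differences $d_{2i}/d_{1i}-d_{2j}/d_{1j}$ with $i\ne j$, and $\Delta$, $a_i$, $z_{i1}$, $d_{\alpha i}$, $\partial_nf(x_\alpha)$. Let $P$ be the product of the numerators and denominators in this list, and apply Theorem~\ref{thm:anti}.

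Every factor of $P$ is at most $2^{\poly}$ in absolute value on all configurations. So outside the exceptional set every factor is at least $2^{-\poly}$. This remains true when one of the three points moves along $\Gamma$ by a sufficiently small distance $2^{-\poly}$. Every matrix then has the same rank as over $\F$, so the conclusions of the theorems hold. Its nonzero singular values lie in $[2^{-\poly},2^{\poly}]$. The Cramer bases have condition number at most $2^{\poly}$, so these bounds also hold in orthonormal bases.

The numerical algorithm uses orthonormal bases and does not need to know $P$. It computes kernels by a singular value decomposition, treating singular values below a suitable threshold $2^{-\poly}$ as zero. By Wedin's theorem~\cite{SS}, a perturbation that is small compared with the least nonzero singular value moves the computed kernel by at most a constant times the ratio of the two. In the diagonalization, the inverse eigenvalue gaps and the condition number of the eigenvectors are at most $2^{\poly}$, so the same kind of bound holds~\cite{SS}. The square root and $\operatorname{artanh}$ are $2^{\poly}$-Lipschitz near their arguments, because $2^{-\poly}\le|z_{i1}|\le3R$. Hence each round magnifies errors by at most $2^{\poly}$, once they are below $2^{-\poly}$. Each round takes time polynomial in the dimensions and the number of bits.

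The functions $F_{ij\alpha}$ are holomorphic and bounded by $2^{\poly}$ on a polydisc of radius $2^{-\poly}$. As in Theorem~\ref{thm:der}, their derivatives of order at most $J$ can be computed by finite differences from values of accuracy $\varepsilon^{O(1)}2^{-\poly}$. The stencils have $O(n)$ points in total, and each point serves all pairs $i,j$. At each point, \texttt{LabelSlices} measures $O(k^2)$ derivatives. By Theorem~\ref{thm:der}, each costs $O(\log(1/\varepsilon))+\poly$ queries.
\end{proof}

\subsection{Recovering the signs}

\begin{lemma}\label{lem:signs}
Let $\sigma$ be SiLU or GELU. Outside a further set of $\theta$ of measure $2^{-B-2}$, the signs in Theorem~\ref{thm:weights} can be found with $\poly$ queries and time.
\end{lemma}

\begin{proof}
Let $\chi_i=1$ if $\hat w_i=-w_i$, and $\chi_i=0$ otherwise. Put $t_i=\hat a_i\hat w_{i4}$. Differentiating $f$ and using $\sigma(-z)=\sigma(z)-z$, we get
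\[
t_0:=\sum_{i=1}^k\sigma'(\hat z_i)\,t_i-\frac{\partial_4f(x_1)}{|\partial_nf(x_1)|}=\sum_{i=1}^k\chi_it_i .
\]
We can compute $t_0,\dots,t_k$ to any accuracy $2^{-\poly}$.

Apply Lemma~\ref{lem:small} to the $2^{O(k^2)}$ polynomials $\sum_i\nu_ia_iw_{i4}$ with $\nu\in\Z^k\setminus\{0\}$ and $\|\nu\|_\infty\le2^{k+1}$. Outside a set of measure $2^{-B-2}$, we obtain $|\sum_{i\ge1}\nu_it_i|\ge\gamma=2^{-\poly}$ for all such $\nu$.

Let $L=4^k/\gamma$, and compute integers $T_i$ with $|T_i-Lt_i|\le1$. Consider the lattice with basis $(e_i,T_i)$, $0\le i\le k$. The coefficients $(-1,\chi_1,\dots,\chi_k)$ give a lattice vector of norm at most $2(k+1)$. The LLL algorithm~\cite{LLL} finds in polynomial time a nonzero lattice vector at most $2^{k/2}$ times as long as the shortest one. Its norm is thus at most $2^k$, and its coefficients $\nu_0,\dots,\nu_k$ satisfy
\[
\Big|\sum_{i\ge1}(\nu_i+\nu_0\chi_i)\,t_i\Big|=\Big|\sum_{i\ge0}\nu_it_i\Big|\le\frac{(k+2)2^k}{L}<\gamma .
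\]
Hence $\nu_i=-\nu_0\chi_i$ for all $i\ge1$. In particular $\nu_0\neq0$, and we read off $\chi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose first that $x^-=0$ and $x^+=e_n$. Exclude those $\theta$ for which $|f(0)|$ or $|f(e_n)|$ is at most $2kR^2\rho$. Integrating over $a_0$ shows that they have measure at most $8kR^2\rho(2R)^{N-1}\le2^{-B-2}$. Since $|\partial_\alpha f|\le2kR^2$, the function $f$ now has opposite signs at $\rho e_\alpha$ and $\rho e_\alpha+e_n$. So the three bisections converge to a configuration. Exclude also the sets from Lemmas~\ref{lem:precision} and~\ref{lem:signs}. These lemmas, with $\varepsilon=2^{-\poly}\delta$, prove the theorem for this pair of points.

For a general pair, reorder the coordinates so that $|x_n^+-x_n^-|\ge2^{-B}$. Substitute $x^-+\sum_{j<n}x_je_j+x_n(x^+-x^-)$ for $x$. This changes $\theta$ by a linear map whose determinant is at least $2^{-B}$ in absolute value, and the new parameters are bounded by $2nR$. Run the algorithm of the first case with $2nR$ and $8nB$ in place of $R$ and $B$, and with accuracy $2^{-\poly}\delta$. There are at most $2^{2n(B+2)}$ pairs of points. The union of their exceptional sets therefore has measure at most $2^{2n(B+2)}\cdot2^{B}\cdot2^{-8nB}\le2^{-B}$.
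\end{proof}

Comparing every query with one reference point turns a comparison oracle into a label oracle. This gives the formal version of Theorem~\ref{thm:informal-comp}. As in~\cite{WZTZL}, the comparison oracle accepts real points. We need this only for the random reference point.

\begin{corollary}
Let $\sigma,n,k,R,B,\delta$ be as in Theorem~\ref{thm:main}. For all $\theta$ outside a set of measure $2^{-B}$, a randomized algorithm with a comparison oracle for $f$ succeeds at the following task with probability at least $1-2^{-B}$. It recovers $(a_i,w_i,b_i)_{i\in[k]}$ to accuracy $\delta$, up to equivalence and with $\|(a_1,\dots,a_k)\|=1$. The bounds on queries and time are those of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:small}, outside a set of measure $2^{-B-1}$ we have $|a_1|,|\partial_nf(0)|\ge2\gamma$ with $\gamma=2^{-\poly}$. Then $|\partial_nf|\ge\gamma$ between $0$ and $3te_n$, for some power of two $t=2^{-\poly}$. Draw $s$ uniformly from $[t,2t]$. Comparisons with $se_n$ form a label oracle for the network in which $a_0$ is replaced by $a_0'=a_0-f(se_n)$. The points $0$ and $3te_n$ have different labels.

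We have $|a_0'|\le2kR^2$, and for fixed $\theta$ the density of $a_0'$ is at most $1/(\gamma t)$. Apply Theorem~\ref{thm:main} with $2kR^2$ and some $B'=\poly$ in place of $R$ and $B$, and with accuracy $2^{-\poly}\delta$. By Fubini's theorem, the integral of the failure probability over the remaining $\theta$ is at most $2R\,2^{-B'}/(\gamma t)$. This is at most $2^{-2B-1}$ for large enough $B'$, and Markov's inequality finishes the proof.
\end{proof}

\appendix

\section{Auxiliary Lemmas}

This appendix contains the two facts about the activation that we used.

\subsection{Linear independence of products of derivatives}

\begin{lemma}\label{lem:functions}
The functions $(\sigma^{(m)})^ev$, with $e\in\{0,1,2\}$ and $v\in\{1,\sigma',\dots,\sigma^{(m-1)}\}$, are linearly independent. Consequently, so are the products $\phi_1(z_1)\phi_2(z_2)\phi_3(z_3)$ of three such functions.
\end{lemma}

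\begin{proof}
The function $\tanh$ has a simple pole at $\mathrm i\pi/2$, and SiLU has one at $\mathrm i\pi$. There the listed functions have pole orders $e(m+1)+j$ with $j\in\{0,2,3,\dots,m\}$. These orders are distinct.

For GELU, $\sigma'=\Phi+z\varphi$, and $\sigma^{(j)}=P_j\varphi$ for $j\ge2$, where $P_j$ is a polynomial of degree $j$. Regard the functions as polynomials in $z,\varphi,\Phi$. Only those with $v=\sigma'$ contain $\Phi$. They multiply it by distinct powers of $\varphi$, so they cannot occur in a linear relation. Among the others, the constant $1$ is the only one without $\varphi$. The functions with the factor $\varphi^{e+1}$ have degrees in $z$ among $em+2,\dots,em+m$, each at most once.
\end{proof}

\subsection{Reading the pre-activation}

The next lemma identifies a neuron from the shape of its response. Identifying neurons by their complex poles is an idea of Fefferman~\cite{Fefferman}.

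\begin{lemma}\label{lem:read}
Let $G_z(t)=\sigma^{(m)}(z+t/\kappa(z))/\sigma^{(m)}(z)$ and $\iota_l(z)=G_z^{(l)}(0)$. There are an integer $J$ and a rational function $\Xi$ over $\Q$ such that $\Xi(\iota_2(z),\dots,\iota_J(z))$ equals $\tanh^2z$ if $\sigma=\tanh$, and equals $z^2$ for SiLU and GELU. The denominator does not vanish identically under this substitution.
\end{lemma}

\begin{proof}
The derivatives $\sigma^{(j)}$ with $j\ge2$ are, up to a common factor, polynomials over $\Q$ in the following coordinates. For $\tanh$ use $\tau=\tanh z$. For GELU use $z$. For SiLU, which equals $\frac z2+\frac z2\tanh\frac z2$, use the pair $(z,\tau)$ with $\tau=\tanh\frac z2$. Treat these as independent complex coordinates, and let $V$ be the Zariski-open set where $\sigma^{(m)}\sigma^{(m+1)}\ne0$ and $\tau\ne\pm1$. Each
\[
\iota_l=\sigma^{(m+l)}\,(\sigma^{(m)})^{l-1}/(\sigma^{(m+1)})^l
\]
is a regular function on $V$, and $\iota_0=\iota_1=1$. The closed subsets of $V\times V$ on which $\iota_2,\dots,\iota_J$ agree decrease with $J$, so they stabilize. Fix $J$ at which they do. Two points of $V$ with the same $\iota_2,\dots,\iota_J$ then have the same function $G(t)=\sum_l\iota_lt^l/l!$. We mark the second point by a star, and show that the two points agree up to sign.

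For GELU, $G$ is a nonzero polynomial times $\exp(-zt/\kappa-t^2/(2\kappa^2))$. So $\kappa_*^2=\kappa^2$ and $z_*/\kappa_*=z/\kappa$, which gives $z_*^2=z^2$.

For $\tanh$, write $\tau=\tanh\beta$ with complex $\beta$. The poles of $G$ form the set $\kappa(\mathrm i\pi(\Z+\frac12)-\beta)$. So $\kappa_*=\pm\kappa$ and $\beta_*\equiv\pm\beta$ modulo $\mathrm i\pi$, which gives $\tau_*^2=\tau^2$.

For SiLU, write $\tau=\tanh(\beta/2)$ and $K(t)=(z+t)\tanh((\beta+t)/2)$. Then $G(t)$ is proportional to $K^{(m)}(t/\kappa)$. Its poles form the set $\kappa(\mathrm i\pi(2\Z+1)-\beta)$, with at most one point removed. So $\kappa_*=\pm\kappa$. Negating $(z_*,\beta_*)$ negates $\kappa_*$ and preserves $G$. We may therefore assume $\kappa_*=\kappa$, and then $\beta_*\equiv\beta$ modulo $2\pi\mathrm i$. Now $K_*-\lambda K$ is a polynomial for some constant $\lambda$. So $(z_*+t)-\lambda(z+t)$ vanishes at infinitely many poles of $\tanh((\beta+t)/2)$, which gives $z_*=z$.

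Thus $z^2$, or $\tau^2$ in the case of $\tanh$, is constant on the fibers of $(\iota_2,\dots,\iota_J)$. In characteristic zero, a regular function on an irreducible variety that is constant on the fibers of a morphism is a rational function of the components of that morphism. The coefficients of its numerator and denominator solve a linear system over $\Q$, so they can be chosen rational. For SiLU the denominator stays nonzero on the curve $\tau=\tanh(z/2)$, since $z$ and $e^z$ are algebraically independent.
\end{proof}

\section{Basic Lemmas for Anti-Concentration}\label{app:anti}

We use two published results.

\begin{lemma}[Multiplicity bound for Pfaffian functions~\cite{Gabrielov}, special case]\label{lem:mult}
A nonzero real polynomial of degree at most $d$ in $(z,e^z)$, or in $(z,\,e^{-z^2/2},\,\int_0^ze^{-t^2/2}dt)$, vanishes at $z=0$ to order $O(d^3)$.
\end{lemma}

\begin{lemma}[Minimum modulus, Chapter I, Theorem 11 of~\cite{Levin}]\label{lem:cartan}
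Let $g$ be holomorphic with $|g|\le M$ on $|z|\le2e\varrho$, let $g(0)=1$, and let $0<\eta<1$. Then $\log|g|\ge-(2+\log\frac{3e}{2\eta})\log M$ on $|z|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$.
\end{lemma}

\begin{lemma}\label{lem:small}
Let $d,h,A,b$ be positive integers. Let $P$ be a real polynomial of degree at most $d$ in $t_1,\mathbf u(t_1),\dots,t_h,\mathbf u(t_h)$, with a coefficient of absolute value at least $1$. Then $|P|\ge2^{-L}$ on $[-A,A]^h$ outside a set of measure $2^{-b}$, where $L$ is a fixed polynomial in $d,h,A,b$.
\end{lemma}

\begin{proof}
In this proof $L$ denotes polynomials in $d,h,A,b$. First let $h=1$. We may scale $P$ so that its largest coefficient has absolute value $1$. For GELU, rewrite it in terms of the functions in Lemma~\ref{lem:mult}. This affine substitution changes the size of the largest coefficient by a factor of at most $2^{O(d)}$.

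Consider the linear map from the coefficients to the first $O(d^3)$ derivatives at $0$ of $g(z)=P(z,\mathbf u(z))$. It is injective by Lemma~\ref{lem:mult}, and its entries are integers bounded by $2^L$. So its least singular value is at least $2^{-L}$, and one of these derivatives is at least $2^{-L}$ in absolute value. By Cauchy's estimate, $|g(z_0)|\ge2^{-L}$ for some complex $|z_0|\le1$. The function $g$ is entire and bounded by $2^L$ on the disc of radius $2e(A+1)$ about $z_0$. Apply Lemma~\ref{lem:cartan} to $g(z_0+\cdot)/g(z_0)$ with $\varrho=A+1$ and $\eta=2^{-b}/(8\varrho)$.

For general $h$, fix a monomial whose coefficient is at least $1$ in absolute value, and substitute $t_1,\dots,t_h$ one at a time. At each step, apply the case $h=1$ to the coefficient of the part of this monomial in the later variables. That coefficient loses a factor of at most $2^{L}$, outside a set of length $2^{-b}/(h(2A)^{h})$. Fubini's theorem finishes the proof.
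\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
The points $x_\alpha$ depend on $\theta$, so Lemma~\ref{lem:small} does not apply directly. On the space of all pairs $(\theta,s)$, use $z_{i\alpha}$ as a coordinate in place of $w_{i\alpha}$. All $N+3$ coordinates lie in $[-3R,3R]$, and the partial derivatives of $\theta$ with respect to them are at most $2^{\poly}$. The configurations are the solutions of
\[
\phi_\alpha:=a_0+\sum_ia_i\sigma(z_{i\alpha})=0,\qquad\alpha=1,2,3 .
\]

Let $\mathcal S$ be a Borel set of configurations, and let $\omega$ be a triple of coordinates. Suppose that $|\det(\partial\phi/\partial\omega)|\ge\eta$ on $\mathcal S$ for some $\eta\le1$, and that forgetting $\omega$ maps $\mathcal S$ at most $8$-to-one onto a set $\mathcal S'\subseteq\R^N$. By the implicit function theorem, $\theta$ is locally a function of the other $N$ coordinates, with partial derivatives at most $2^{\poly}/\eta$ on $\mathcal S$. The change of variables formula gives
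\begin{equation}\label{eq:area}
\operatorname{vol}\{\theta:(\theta,s)\in\mathcal S\text{ for some }s\}\le8\,(2^{\poly}/\eta)^N\operatorname{vol}\mathcal S' .
\end{equation}
The same bound holds with a single point $x_\alpha$, a single equation and a single coordinate $\omega$.

We apply \eqref{eq:area} three times. Each time, $\mathcal S'$ lies in a set where a nonzero integer polynomial in the remaining coordinates and their images under $\mathbf u$ is small. Here we clear denominators, which are at most $2^{\poly}$. Lemma~\ref{lem:small} then lets us choose the new threshold, of size $2^{-\poly}$, so that the right side of \eqref{eq:area} is at most $2^{-B-5}$.
\begin{enumerate}
\item For each $\alpha$, exclude those $\theta$ for which some solution $s_\alpha\in[0,1]$ of $\phi_\alpha=0$ has $|a_1\sigma'(z_{1\alpha})|<\eta_1$. Use $\omega=a_0$ and $\eta=1$.
\item Among the remaining $\theta$, exclude those that have a configuration with $|\Delta|<\eta_2$. Use $\omega=(z_{11},z_{12},z_{13})$ and $\eta=\eta_1^3$. The determinant $\Delta$ does not involve $\omega$. Forgetting $\omega$ is at most $8$-to-one because $\sigma$ is at most two-to-one.
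\item Among the remaining $\theta$, exclude those that have a configuration with $|P|<\eta_3$. Use $\omega=(a_0,a_{k-1},a_k)$ and $\eta=\eta_2$. The other coordinates are the free coordinates, and they determine $\omega$.
\end{enumerate}
The total excluded measure is at most $5\cdot2^{-B-5}\le2^{-B-2}$.
\end{proof}

\end{document}
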